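# Copula Multi-label Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest dependency between labels is a constraint on their number: each instance has exactly one label, or exactly $k$. We ask how much of this dependency can be expressed by the normal and Student's t copulas of copula multi-label learning. For rare labels with the correct margins, the answer is asymptotically no more than by independent labels. On single-label data, the model activates exactly one label with probability at most $1/e+o(1)$, whatever its correlation matrix. If the true label set is a uniformly random $k$-set, the nearest model is at total variation distance $1-k^ke^{-k}/k!+o(1)$, and the independence copula attains this value. The same constants bound the subset accuracy of the normal copula predictor when the features have a normal copula. The proofs rest on a duality inequality, which also strengthens Slepian's product inequality to an exact inequality of Shearer type.

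## 1 Introduction

Many labelling tasks restrict the number of labels. A photograph shows one species, an editor assigns three keywords, and a retrieval system returns five documents. In each case the presence of one label makes the others less likely.

Binary relevance (BR) treats the labels as independent and cannot express this. With $q$ equally likely exclusive classes, $q$ independent labels with the correct margins form a valid label set with probability about $1/e$. Liu [1] proposed to model label dependence by a normal or Student's t copula, which adds $\binom q2$ free correlations between labels. There is reason to expect these to help. Correlation $-1$ makes two labels perfectly exclusive, and some elliptical copula makes any number of labels perfectly exclusive (§5). This paper asks: *how much better than independent labels can a normal or t copula count?*

**Slepian's Observation.** By Slepian's inequality [2], a normal copula with nonnegative correlations is at least the product of its margins over any partition of the labels. The probability that exactly one label is active is determined by the copula and its $q$ margins that omit one label each. These margins overlap, so we need an inequality for overlapping margins.

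**Contributions.** First, we prove such an inequality, with no error term, for all nonnegative correlation matrices. Second, for arbitrary correlation matrices and rare labels whose expected number is not too large, we prove
$$P_1\le P_0\log(1/P_0)+o(1)\le 1/e+o(1),$$
where $P_k$ is the probability of $k$ active labels. The entire curve is sharp. Third, we treat every fixed label count. The part of the model that is spread over label sets is dominated by a mixed Poisson law, which gives the sharp constant $k^ke^{-k}/k!$. The last two results need no sign, sparsity or decay condition on the correlations, and they are uniform in the degrees of freedom.

After the related work, §2 fixes notation and §3 derives the label laws of the copula model. §4 states the results, §5 gives examples, and §6 concludes.

**Related Work.** Thresholded normal vectors form the multivariate probit model [3]. The role of label dependence in subset accuracy is discussed in [4]. Poisson and mixed Poisson limits for normal exceedances are classical under decay conditions on the correlations [5].

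For arbitrary correlations, the closest results concern the largest coordinate. They include bounds on its density [6, 7] and Mulgund's comparison with the regular simplex [8]. For margins $1/q$, that comparison gives $P_0\ge1/e-o(1)$, and hence $P_1\le1-1/e+o(1)$.

For nonnegative correlations and rare labels, association [9] gives $P_1\le1/2+o(1)$. Gladkov's inequality [10] improves the constant to $\sqrt2-1$ when the labels are increasing functions of independent variables. Fox, Kwan and Sauermann [11] obtain $1/e$ for polynomials with nonnegative coefficients in independent rare bits. Corollary 1(i) below has the form of Shearer's entropy inequality [12]. It follows from supermodularity under the stronger hypothesis of multivariate total positivity [13].

We use two known devices in the proofs. Driving several optimally controlled diffusions by one Brownian motion is the method of Borell [14] and Lehec [15]. The density estimate in Lemma 2 is Nazarov's argument [6].

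## 2 Preliminaries

Logarithms are natural and $[q]=\{1,\dots,q\}$. We identify a label vector with its set $z\subseteq[q]$ of active labels and put $N=|z|$. For a law $P$ of $z$, write
$$P(I)=\Pr(z=I),\quad P_k=\Pr(N=k),\quad p_j=\Pr(j\in z),\quad p_*=\max_jp_j,\quad \Lambda=\sum_jp_j .$$
Thus $\Lambda$ is the label cardinality. The symbols $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ denote the standard normal density, distribution function and tail. The vector $G$ is standard normal in $\mathbb R^d$.

**Definition 1** (copula label law)**.** *Let $W\sim N(0,R)$, where $R$ is a possibly singular correlation matrix, and let $t_j\in[-\infty,\infty]$. The law of $\{j:W_j>t_j\}$ is a normal label law. If $\sigma>0$ is a random variable independent of $W$, the law of $\{j:W_j>\sigma t_j\}$ is a copula label law.*

The normal copula corresponds to $\sigma=1$, and the t copula to $\nu\sigma^2\sim\chi^2_\nu$. We write $W_j=\langle v_j,G\rangle$ with unit vectors $v_j$.

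**Definition 2** (overlap)**.** *The overlap of two laws is $O(P,\mu)=\sum_I\min\{P(I),\mu(I)\}$, which is one minus their total variation distance.*

**Definition 3** (spread law)**.** *A law $\mu$ is $A$-spread if $\mu(I)\le A/\binom q{|I|}$ for all $I$.*

A mixed Poisson variable is a Poisson variable with a random mean. We use the following two published results.

**Theorem 1** (Föllmer [16]; see [15])**.** *Let $U:\mathbb R^d\to[0,\infty)$ be Lipschitz. Put $h(s,g)=Ee^{-U(g+\sqrt{1-s}\,G)}$ and $Z=h(0,0)$. Given a standard Brownian motion $B$, the equation*
$$dX_s=dB_s-u_s\,ds,\qquad u_s=-\nabla\log h(s,X_s),\qquad X_0=0$$
*has a unique strong solution on $[0,1]$, which generates the same filtration $(\mathcal F_s)$ as $B$. Its law has density $\omega\mapsto e^{-U(\omega_1)}/Z$ with respect to Wiener measure, and*
$$-\log Z=EU(X_1)+\tfrac12E\int_0^1|u_s|^2ds.$$

**Theorem 2** (Nelson [17])**.** *If $G,G'$ are jointly normal standard vectors whose cross-covariance is $s\in[0,1]$ times the identity, then $\Pr(G\in D,\,G'\in D)\le\Pr(G\in D)^{2/(1+s)}$ for every Borel set $D$.*

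For $a>0$ and $b\ge0$, we have the standard estimates
$$\bar\Phi(a)\le e^{-a^2/2},\qquad a\bar\Phi(a)\le\varphi(a)\le(a+1/a)\bar\Phi(a),\qquad \bar\Phi(a+b)\le e^{-ab}\bar\Phi(a).\tag{1}$$
Let $(Y,Y')$ be standard bivariate normal with correlation $-\rho\le0$, and let $a,b>0$. Conditioning on $Y$ gives
$$\Pr(Y>a,\,Y'>b)\le\bar\Phi(a)\bar\Phi(b+\rho a)\le\bar\Phi(a)\bar\Phi(b)e^{-\rho ab}.\tag{2}$$

## 3 Label Sets of the Copula Model

### 3.1 Modeled Labels

The model of [1] smooths label $j$ with a uniform kernel. This gives a continuous variable $y_j$ with distribution function $\mathfrak F_j$, and label $j$ is active when $y_j>1/2$. A normal or t copula then joins $y$ to the feature vector $x$, whose margins $F_a$ are continuous. The label margins are those of the data. In particular, $\Lambda=k$ if each instance has $k$ labels.

### 3.2 Predicted Labels

Prediction in [1] is based on the conditional means $\Xi_j(x)=E(y_j\mid x)$ under the model. We consider the rule $\hat z=\{j:\Xi_j(x)>c_j\}$ with arbitrary cutoffs $c_j$.

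**Proposition 1.** *(i) For either copula and every parameter value, the modeled label set has a copula label law.*

*(ii) Suppose that the $\Xi_j$ come from a nonsingular normal copula, and that the true feature scores $\Phi^{-1}(F_a(x_a))$ are jointly normal. Then $\hat z$ has a normal label law, regardless of how the true labels depend on $x$.*

## 4 Main Results

We begin with nonnegative correlations, where the inequalities are exact, and then remove that restriction. All proofs are in the Supplementary Material.

### 4.1 Nonnegative Correlations

Let $\ell_0=0$, and let $\ell_j(g)=\langle a_j,g\rangle-b_j$ for $j\in[q]$ be affine functions on $\mathbb R^d$. For $S\subseteq[q]$, define
$$U_S=\max_{j\in S\cup\{0\}}\ell_j,\qquad Z_S=Ee^{-U_S(G)},\qquad V_S=-\log Z_S.$$
We omit the subscript when $S=[q]$, and write $-j$ for $[q]\setminus\{j\}$. Let $J(g)\in\{0,\dots,q\}$ be the least index attaining $U(g)$. With $X$ the process of Theorem 1 for $U$, put
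$$\pi_j(s)=\Pr(J(X_1)=j\mid\mathcal F_s),\qquad m_j=E[U(X_1);\,J(X_1)=j],$$
$$\Gamma_{ij}=\langle a_i,a_j\rangle\int_0^1E[\pi_i(s)\pi_j(s)]\,ds.$$
These quantities come from the full system, but they control every subsystem.

**Lemma 1.** *For every $S\subseteq[q]$,*
$$V_S\ge\sum_{j\in S}m_j+\frac12\sum_{i,j\in S}\Gamma_{ij}+\sum_{j\in S,\ i\in[q]\setminus S}\Gamma_{ij},\tag{3}$$
*with equality for $S=[q]$. In particular,*
$$V-V_{-j}\le m_j+\tfrac12\Gamma_{jj}.\tag{4}$$

Call a set $I$ *uncorrelated* if $R_{ij}=0$ for all distinct $i,j\in I$.

**Theorem 3.** *Let $P$ be a normal label law with all $R_{ij}\ge0$ and all $p_j\in(0,1)$.*

*(i) There are $r_j\in[0,p_j]$ such that $\Pr(z\cap S=\emptyset)\le\prod_{j\in S}(1-r_j)$ for every $S$, with equality for $S=[q]$.*

*(ii) With $\lambda=\log(1/P_0)$, every $k\ge0$ satisfies*
$$\Pr(z\text{ is an uncorrelated }k\text{-set})\le(1-p_*)^{-k}\,\frac{e^{-\lambda}\lambda^k}{k!}.$$

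**Corollary 1.** *Under the conditions of Theorem 3:*

*(i) The normal copula $C$ and its margins $C_S$ satisfy $C(u)\ge\prod_SC_S(u_S)^{c_S}$ on $(0,1)^q$, whenever $c_S\ge0$ and $\sum_{S\ni j}c_S\ge1$ for each $j$.*

*(ii) Independent labels with margins $r_j$ give every set of at most one label at least as much probability as $P$ does.*

*(iii) If $p_*\le1/m$ for an integer $m\ge2$, then $P_1\le(1-1/m)^{m-1}$. Equality holds for $m$ independent labels with margins $1/m$.*

### 4.2 Exactly One Label

From now on the correlation matrix is arbitrary. Define
$$\kappa=1+\log\max\{1,\Lambda\},\qquad\delta=\frac{\kappa}{\log(1/p_*)}.$$

**Theorem 4.** *There is an absolute constant $K$ such that every copula label law with $0<p_*<1$ satisfies*
$$P_1\le P_0\log(1/P_0)+K\delta^{1/4}\le1/e+K\delta^{1/4}.$$

**Remark.** The margins may be very unequal, and $q$ does not enter the bound. The error tends to zero when $p_*\to0$ and $\Lambda\le p_*^{-o(1)}$. This includes every sequence of models with rare labels and bounded cardinality.

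### 4.3 Exactly k Labels

**Theorem 5.** *Fix $A\ge1$ and an integer $k_0\ge1$. There are $\varepsilon_q\to0$ with the following property. For every copula label law on $q$ labels with $\Lambda\le A$, some mixed Poisson variable $\Pi$ satisfies*
$$\sum_{|I|=k}\min\Big\{P(I),\,A\Big/\binom qk\Big\}\le\Pr(\Pi=k)+\varepsilon_q,\qquad0\le k\le k_0.\tag{5}$$

Theorems 4 and 5 answer the question of §1.

**Corollary 2.** *Consider a sequence of true label laws $\mu$ and of copula label laws $P$ with cardinality $\Lambda$.*

*(i) If $\mu$ is supported on single labels, $\alpha=\max_j\mu(\{j\})\to0$ and $\Lambda\le\alpha^{-o(1)}$, then*
$$O(P,\mu)\le1/e+o(1).$$

*(ii) Fix $k,A\ge1$. If $q\to\infty$, $\mu$ is $A$-spread and supported on $k$-sets, and $\Lambda\le A$, then*
$$O(P,\mu)\le k^ke^{-k}/k!+o(1).$$

*Independent labels with the margins of $\mu$ attain (i) for every such $\mu$, and attain (ii) for uniform $\mu$.*

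*In the setting of Proposition 1(ii), the same upper bounds hold for the subset accuracy $\Pr(\hat z=z)$, with $\Lambda=E|\hat z|$.*

**Remark.** The bounds hold for all parameter values, so more data or a better estimator cannot remove them. They also apply to the overlap between the true and modeled joint laws of labels and features, since taking a margin can only increase overlap.

## 5 Examples

### 5.1 Sharpness

**The whole region of Theorem 4.** Take independent rare labels whose expected number is $\lambda_1$. Add independent rare pairs of identical labels, with $\lambda_2$ active pairs on average. Then $(P_0,P_1)\to(e^{-\lambda_1-\lambda_2},\lambda_1e^{-\lambda_1-\lambda_2})$. These points fill the region $0\le P_1\le P_0\log(1/P_0)$, $P_0>0$.

**A noiseless prediction problem.** Let $x$ be standard normal in $\mathbb R^q$, and let $z$ index its $k$ largest coordinates. The Bayes accuracy is one. The rule $\hat z=\{j:x_j>t\}$ with $q\bar\Phi(t)=k$ is correct exactly when $|\hat z|=k$, so it attains Corollary 2(ii). Ranking the scores, instead of thresholding them separately, escapes the bound.

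Table 1: The limiting best overlap with a uniformly random $k$-set, at bounded cardinality.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Independence, normal or t copula | 0.368 | 0.271 | 0.224 | 0.195 | 0.175 |

### 5.2 The Hypotheses

**Rarity.** Two labels with correlation $-1$ and thresholds $0$ have $P_1=1$.

**The copula family.** Let $\Theta$ be uniform on the circle, and activate label $j$ when $\cos(\Theta-2\pi j/q)>\cos(\pi/q)$. The scores have a singular elliptical law, the margins are $1/q$, and $P_1=1$. Thus Theorem 4 fails for general elliptical copulas.

**Association is not enough for Theorem 3.** Take three independent bits, each equal to one with probability $0.9$. Activate label $j$ when the other two bits equal one. These labels are increasing functions of independent variables. However, $P_0=0.028$, while any two given labels are both absent with probability $0.109$. Since $0.028^2<0.109^3$, the inequality of Corollary 1(i) fails with weight $1/2$ on each pair.

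**Spreadness.** If $\mu$ is uniform on $q/k$ disjoint $k$-sets, independent blocks of $k$ identical labels have overlap tending to $1/e$. So Corollary 2(ii) needs a spread condition when $k\ge2$.

## 6 Conclusion

We determined how well normal and Student's t copulas can express that rare labels are exclusive, or that they form a uniformly random set of fixed size. In both cases the independence copula is asymptotically optimal.

For arbitrary correlations the results are asymptotic, and they give no useful numerical bound for a handful of labels. We have not decided whether the cardinality condition in Theorem 4 can be removed. We also leave open whether $P_k\le1/e+o(1)$ for $k\ge2$ when no spread condition is imposed.

## References

[1] W. Liu. Copula multi-label learning. *NeurIPS*, 2019.

[2] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

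[3] J. R. Ashford and R. R. Sowden. Multi-variate probit analysis. *Biometrics* 26, 1970.

[4] K. Dembczyński, W. Waegeman, W. Cheng and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning* 88, 2012.

[5] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

[6] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 2003.

[7] M. D. Cattaneo, R. P. Masini and W. G. Underwood. Sharp anti-concentration inequalities for extremum statistics via copulas. arXiv:2502.07699.

[8] A. Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

[9] L. D. Pitt. Positively correlated normal variables are associated. *Ann. Probab.* 10, 1982.

[10] N. Gladkov. A strong FKG inequality for multiple events. arXiv:2305.02653.

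[11] J. Fox, M. Kwan and L. Sauermann. Combinatorial anti-concentration inequalities, with applications. arXiv:1905.12142.

[12] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43, 1986.

[13] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.

[14] C. Borell. Diffusion equations and geometric inequalities. *Potential Anal.* 12, 2000.

[15] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[16] H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, Springer, 1985.

[17] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

---

# Copula Multi-label Counting (Supplementary)

## 1 Proof of Proposition 1

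(i) Under either copula, $\mathfrak F_j(y_j)$ is a strictly increasing function of $W_j/\sigma$. Hence $y_j>1/2$ is equivalent to $W_j>\sigma t_j$ for a constant $t_j$.

(ii) Let $\varsigma$ be the vector of feature scores. Under the model, the normal score of $y_j$ given $x$ is normal, with a linear mean $\langle a_j,\varsigma\rangle$ and a constant variance. Since $y_j$ increases with its score, $\Xi_j(x)$ is a nondecreasing function of $\langle a_j,\varsigma\rangle$. Up to null sets, $\hat z$ is therefore obtained by thresholding jointly normal variables. A constant prediction corresponds to an infinite threshold. □

## 2 Proof of Lemma 1

For adapted processes, write $\langle\!\langle f,f'\rangle\!\rangle=E\int_0^1\langle f_s,f'_s\rangle ds$, with norm $\|\cdot\|$. The density in Theorem 1 gives $\pi_j(s)=\pi_j(s,X_s)$, where
$$\pi_j(s,g)=\frac{E\big[(1_{\{J=j\}}e^{-U})(g+\sqrt{1-s}\,G)\big]}{h(s,g)}.\tag{6}$$
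Almost everywhere $\nabla U=a_J$, with $a_0=0$. Differentiating $h$ therefore gives $u_s=\sum_j\pi_j(s)a_j$. Theorem 1 now yields $V=\sum_jm_j+\frac12\|u\|^2$, which is equality in (3) for $S=[q]$.

Fix $S$ and put $\xi_s=\sum_{j\in S}\pi_j(s)a_j$. Let $X'$ be the process of Theorem 1 for $U_S$, driven by the same $B$, and let $u'$ be its drift. Then $X'_1-X_1=\int_0^1(u_s-u'_s)ds$. Since $U_S\ge0$, and $U_S\ge\ell_j$ for $j\in S$,
$$U_S(X'_1)\ge\sum_{j\in S}1_{\{J(X_1)=j\}}\Big(\ell_j(X_1)+\int_0^1\langle a_j,u_s-u'_s\rangle ds\Big).$$
Both drifts are bounded and adapted. Taking expectations, and conditioning on $\mathcal F_s$ inside the integral, gives
$$EU_S(X'_1)\ge\sum_{j\in S}m_j+\langle\!\langle\xi,u-u'\rangle\!\rangle.$$
Add $\frac12\|u'\|^2$ and use $\frac12\|u'\|^2-\langle\!\langle\xi,u'\rangle\!\rangle\ge-\frac12\|\xi\|^2$. By Theorem 1,
$$V_S\ge\sum_{j\in S}m_j+\langle\!\langle\xi,u\rangle\!\rangle-\tfrac12\|\xi\|^2.$$
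Expanding the right side gives (3). Subtracting the case $S=[q]\setminus\{j\}$ from the equality for $[q]$ gives (4). □

## 3 Proof of Theorem 3

In Lemma 1, put $w_j=m_j+\frac12\sum_i\Gamma_{ij}$, so that $\sum_jw_j=V$. Suppose that
$$\langle a_i,a_j\rangle\ge0\quad\text{for all }j\in S\text{ and all }i\in[q].\tag{7}$$
The corresponding $\Gamma_{ij}$ are then nonnegative. By (3) and (4),
$$0\le V-V_{-j}\le w_j\quad(j\in S),\qquad\sum_{j\in S}w_j\le V_S.\tag{8}$$

(i) Take $\ell_j(g)=\beta(\langle v_j,g\rangle-t_j)$ with $\beta>0$. Condition (7) holds for every $S$, so $Z_S\le\prod_{j\in S}e^{-w_j}$, with equality for $[q]$. Also $0\le w_j\le V_{\{j\}}\le-\log(1-p_j)$.

Let $\beta\to\infty$ along a sequence on which every $w_j$ converges. Then $Z_S\to\Pr(z\cap S=\emptyset)$, and $r_j=1-\lim e^{-w_j}$ has the required properties. In particular, $P_0>0$.

(ii) Fix $I\subseteq[q]$ and let $I^\perp=\{j:R_{ij}=0\text{ for all }i\in I\}$, which is disjoint from $I$. Use the same functions $\ell_j$, but reverse their signs for $j\in I$. Condition (7) still holds for every $S\subseteq I^\perp$, because the reversed vectors are orthogonal to those in $S$. By (8), $Z_S\prod_{j\in S}Z_{-j}\le Z^{|S|}$. Letting $\beta\to\infty$ gives
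$$\Pr(z\cap S=\emptyset)\prod_{j\in S}\big(P(I)+P(I\cup\{j\})\big)\le P(I)^{|S|}.\tag{9}$$
We claim that
$$\sum_{j\in I^\perp}P(I\cup\{j\})\le\frac{\lambda}{1-p_*}\,P(I).\tag{10}$$
If $P(I)=0$, this follows from (9) with $S=\{j\}$. Otherwise put $o_j=P(I\cup\{j\})/P(I)$. The choice $S=\{j\}$ gives $1+o_j\le1/(1-p_*)$. The choice $S=I^\perp$ gives $\sum_{j\in I^\perp}\log(1+o_j)\le\lambda$. Since $o_j\le(1+o_j)\log(1+o_j)$, we obtain (10).

Let $T_k$ be the probability that $z$ is an uncorrelated $k$-set. Summing (10) over uncorrelated $(k-1)$-sets counts each uncorrelated $k$-set $k$ times. Hence $kT_k\le\lambda T_{k-1}/(1-p_*)$. Since $T_0=e^{-\lambda}$, induction completes the proof. □

## 4 Proof of Corollary 1

(i) Choose $p_j=1-u_j$. By Theorem 3(i),
$$\prod_SC_S(u_S)^{c_S}\le\prod_j(1-r_j)^{\sum_{S\ni j}c_S}\le\prod_j(1-r_j)=C(u).$$

(ii) We have $P_0=\prod_i(1-r_i)$ and $P_0+P(\{j\})\le\prod_{i\ne j}(1-r_i)$. Subtraction gives $P(\{j\})\le r_j\prod_{i\ne j}(1-r_i)$.

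(iii) The sum over $j$ of these bounds is affine in each $r_j$, so its maximum on $[0,1/m]^q$ occurs at a vertex. There it equals $\frac nm(1-\frac1m)^{n-1}$ for an integer $n\ge0$. This expression is largest at $n=m$. □

## 5 Proof of Theorem 4

Labels with $p_j=0$ may be discarded. By enlarging $K$, we may assume that $\delta$ is smaller than a suitable absolute constant. We first show that every normal label law satisfies
$$P_1\le P_0\log(1/P_0)+O\big(\delta^{1/3}\log(1/\delta)\big).\tag{11}$$

Let $t=\min_jt_j$, so that $p_*=\bar\Phi(t)\le e^{-1/\delta}$. For small $\delta$, (1) gives $t\ge1$ and $t^2\ge\log(1/p_*)$. Thus $\kappa/t^2\le\delta$. Apply Lemma 1 with
$$\ell_j(g)=\beta t_j(\langle v_j,g\rangle-t_j),\qquad\beta=\delta^{-1/3}.$$
Then $U=\beta\max\{M,0\}$, where $M(g)=\max_jt_j(\langle v_j,g\rangle-t_j)$.

**Lemma 2.** *We have $0\le Z-P_0\le3/\beta$ and $Z\ge\frac12\sqrt{p_*}$.*

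*Proof.* Fix $\theta>0$ and put $\tau_j=t_j+\theta/t_j$. Let $D_j=\{g\perp v_j:J(g+\tau_jv_j)=j\}$, and let $\gamma_j$ be its standard Gaussian measure in $v_j^\perp$. By Fubini's theorem, $M(G)$ has density $\sum_j\gamma_j\varphi(\tau_j)/t_j$ at $\theta$.

If $g\in D_j$ and $r>\tau_j$, the point of the convex set $\{M\le\theta\}$ nearest to $g+rv_j$ is $g+\tau_jv_j$, where $J=j$. Hence the sets $\{g+rv_j:g\in D_j,\ r>\tau_j\}$ are disjoint, and $\sum_j\gamma_j\bar\Phi(\tau_j)\le1$. By (1), the density at $\theta$ is at most $\max_j(\tau_j+1/\tau_j)/t_j\le2+\theta$. Therefore
$$Z-P_0=E[e^{-\beta M};M>0]\le\int_0^\infty(2+\theta)e^{-\beta\theta}d\theta\le3/\beta.$$

By (1) again, $\Pr(M>\kappa)\le\Lambda e^{-\kappa}\le1/e$. Thus $Z\ge\frac12e^{-\beta\kappa}=\frac12p_*^{\beta\delta}$, and $\beta\delta\le1/2$. □

The next lemma shows that negative correlations contribute little.

**Lemma 3.** *We have $-\frac Z2\sum_{i\ne j}\Gamma_{ij}\le24\,\delta^{1/3}\log(1/\delta)$.*

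*Proof.* Define a measure on $[q]^2$ by $Q_s(i,j)=Z\,E[\pi_i(s)\pi_j(s)]$. The quantity to be bounded is
$$\frac{\beta^2}2\int_0^1f(s)\,ds,\qquad f(s)=-\sum_{i\ne j}t_it_jR_{ij}Q_s(i,j).$$

The law of $X_s$ has density $h(s,\cdot)/Z$ with respect to that of $B_s$. Hence $Q_s(i,j)=E[(h\pi_i\pi_j)(s,B_s)]$. Let $G,G'$ be the endpoints of two conditionally independent continuations of $B$ from time $s$. They are as in Theorem 2. For any set $H$ of pairs, Cauchy–Schwarz, $\sum_j\pi_j\le1$ and (6) give
$$Q_s(H)^2\le\sum_{(i,j)\in H}E[(h^2\pi_i\pi_j)(s,B_s)]\le\Pr\big((J(G),J(G'))\in H\big).\tag{12}$$
Note that $J(G)=j\ge1$ implies $\langle v_j,G\rangle>t_j$. Put $L=8\log(1/\delta)$. For small $\delta$ we have $L\ge8$ and $L/t^2\le1/2$. Write $r=1-s$.

*Times with $r\ge L/t^2$.* The matrix $R$ is positive semidefinite, so $\sum_{i,j}t_it_jR_{ij}\pi_i\pi_j\ge0$. Hence $f(s)\le\sum_jt_j^2Q_s(j,j)$. Since $2/(1+s)\ge1+r/2$, Theorem 2 and (1) give
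$$\Pr(J(G)=J(G')=j)\le\Pr(J(G)=j)\,e^{-rt_j^2/4}.$$
By (12), $Q_s\{(j,j):t_j^2\ge\theta\}\le e^{-r\max\{\theta,t^2\}/8}$. Integrating over $\theta>0$ yields
$$f(s)\le(t^2+8/r)e^{-rt^2/8}\le2t^2e^{-rt^2/8}.$$
These times contribute at most $16e^{-L/8}=16\delta$ to $\int f$.

*Times with $r<L/t^2$.* Here $s\ge1/2$. For $\theta>0$, let $H_\theta=\{(i,j):t_it_jR_{ij}\le-\theta\}$. By (2) and a union bound, the right side of (12) for $H_\theta$ is at most $\Lambda^2e^{-\theta/2}$. Hence
$$f(s)\le\int_0^\infty Q_s(H_\theta)\,d\theta\le\int_0^\infty\min\{1,\Lambda e^{-\theta/4}\}\,d\theta\le4\kappa.$$
These times contribute at most $4\kappa L/t^2\le32\delta\log(1/\delta)$.

Adding the two contributions and multiplying by $\beta^2/2$ proves the lemma. □

**The normal case.** Put $d_j=Z_{-j}-Z$. Since $U_{-j}=U$ unless $J=j$, we have $0\le d_j\le\Pr(J(G)=j)\le p_*$ and $\sum_jd_j\le1$. On the event $z=\{j\}$ we have $U_{-j}=0$, so
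$$\sum_jd_j\ge E[1-e^{-U};N=1]\ge P_1-(Z-P_0).$$
Summing (4), and using the equality case of (3), gives
$$\sum_jZ\log(1+d_j/Z)\le Z\log(1/Z)-\frac Z2\sum_{i\ne j}\Gamma_{ij}.$$
By Lemma 2, the left side is at least $\sum_j\big(d_j-d_j^2/(2Z)\big)\ge\sum_jd_j-\sqrt{p_*}$. Lemmas 2 and 3 now give
$$P_1\le Z\log(1/Z)+24\delta^{1/3}\log(1/\delta)+3\delta^{1/3}+e^{-1/(2\delta)}.$$
The function $a\mapsto a\log(1/a)$ is concave and vanishes at zero, so it is subadditive. Together with $0\le Z-P_0\le3\delta^{1/3}$, this proves (11).

**The general case.** Condition on $\sigma$. The conditional cardinality has mean $\Lambda$. The largest conditional margin is $\bar\Phi(\sigma\min_jt_j)$, which has mean $p_*$. By Markov's inequality, with probability at least $1-2\delta$ these are at most $\Lambda/\delta$ and $p_*/\delta$.

Since $\log(1/p_*)\ge1/\delta\ge2\log(1/\delta)$, the conditional value of $\delta$ is then at most $2\delta(1+\log(1/\delta))$. On this event, (11) holds conditionally with error $O(\delta^{1/4})$. Averaging over $\sigma$ and using the concavity of $a\log(1/a)$ proves the theorem. □

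## 6 Proof of Theorem 5

Fix $\zeta\in(0,1)$. It suffices to prove (5) with error $3\zeta+o(1)$. Every $o(1)$ below refers to $q\to\infty$ and is uniform over the laws considered.

**Step 1: reduction to margins of order $1/q$.** Put $A_1=k_0A^2/\zeta$. At most $qA/A_1$ labels have $p_j>A_1/q$. The $k$-sets containing one of them form a fraction at most $kA/A_1$ of all $k$-sets, so they contribute at most $\zeta$ to (5). Set the thresholds of these labels to $+\infty$. This does not decrease $P(I)$ for any other set $I$.

Put $A_2=A_1/\zeta$ and define $t$ by $q\bar\Phi(t)=A_2$, so that $t\to\infty$. Markov's inequality for $\bar\Phi(\sigma\min_jt_j)$ shows that $\sigma\min_jt_j\ge t$ with probability at least $1-\zeta$. Conditioning on this event changes the left side of (5) by at most $\zeta$.

We may therefore assume that $z=\{j:W_j>t_j\}$, where the thresholds are random, independent of $W$, and at least $t$. Put $\epsilon=t^{-1/2}$. Call a set *scattered* if $|R_{ij}|\le\epsilon$ for all its distinct elements $i,j$.

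**Step 2: only scattered sets matter.** Fix $k\le k_0$ and let $c_j=\Pr(j\in z,\,N=k)$. If $|R_{ij}|>\epsilon$, then given any value $W_j>t$, the variable $W_i$ has variance at most one and mean larger than $\epsilon t$ in absolute value. Hence, for each $i$,
$$\sum_{j:|R_{ij}|>\epsilon}c_j\le k\Pr(|W_i|>\epsilon t/2)+\sum_{j:|R_{ij}|>\epsilon}\Pr(W_j>t,\,|W_i|\le\epsilon t/2)\le\omega,$$
where $\omega=(2k_0+A_2)\bar\Phi(\sqrt t/2)\to0$.

Let $n_j$ count the indices $i\ne j$ with $|R_{ij}|>\epsilon$. Summing over $i$ gives $\sum_jn_jc_j\le q\omega$. So the $k$-sets containing a label with $n_j>q\sqrt\omega$ have probability at most $\sqrt\omega$. The remaining nonscattered $k$-sets form a fraction at most $k^2\sqrt\omega$ of all $k$-sets. Thus nonscattered sets contribute at most $(1+Ak^2)\sqrt\omega=o(1)$ to (5).

**Step 3: reduction to boundedly many labels.** Fix $L>0$, to be chosen below. With $W^0,W^1$ independent $N(0,R)$ vectors, write
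$$W=\sqrt{1-L^2/t^2}\,W^0+\frac Lt\,W^1,\qquad\tau_j=\frac tL\Big(t_j-\sqrt{1-L^2/t^2}\,W^0_j\Big).$$
Then $j\in z$ exactly when $W^1_j>\tau_j$. For fixed $\theta$, the event $\tau_j\le\theta$ implies $W^0_j\ge b_\theta$, where
$$b_\theta=\frac{t-L\theta/t}{\sqrt{1-L^2/t^2}}=t+\frac{L^2/2-L\theta+o(1)}t.$$
By (1), $q\bar\Phi(b_\theta)\to A_2e^{L\theta-L^2/2}$.

Let $T=\{j:\tau_j\le2L\}$. Let $\mathcal G$ be the event that the following three conditions hold.

- Every $\tau_j$ exceeds $L/4$. By a union bound, this fails with probability at most $A_2e^{-L^2/4}+o(1)$.
- $|T|\le e^{2L^2}$. By Markov's inequality, this fails with probability at most $A_2e^{-L^2/2}+o(1)$.
- $R_{ij}\ge-\epsilon$ for all $i,j\in T$. By (2), this fails with probability at most $(q\bar\Phi(b_{2L}))^2e^{-\epsilon b_{2L}^2}=o(1)$.

An active label outside $T$ has $W_j>t$ and $W^1_j>2L$. Given $W_j>t$, the law of $W_j^1$ converges to $N(L,1)$. Therefore $\Pr(z\not\subseteq T)\le A_2\bar\Phi(L)+o(1)$.

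**Step 4: applying the exact inequality.** Condition on $W^0$ and the thresholds, which determine $T$ and $\mathcal G$. On $\mathcal G$, the set $z\cap T$ has a normal label law on at most $e^{2L^2}$ labels, with thresholds in $[L/4,2L]$ and correlations at least $-\epsilon$. Write $e^{-\lambda}$ for its probability of being empty. This probability is positive because the thresholds are positive.

Uniformly over all such laws,
$$\Pr(z\cap T\text{ is a scattered }k\text{-set})\le\Phi(L/4)^{-k}\frac{e^{-\lambda}\lambda^k}{k!}+o(1).\tag{13}$$
To see this, suppose that a sequence of such laws, with $\epsilon\to0$, violates (13) by a fixed amount. Pass to a subsequence on which the number of labels and the family of scattered sets are constant, and on which the matrices and thresholds converge. The limiting matrix is entrywise nonnegative, and every scattered set is uncorrelated in the limit. The probability of each label set converges, since no limiting coordinate has an atom at its threshold. This contradicts Theorem 3(ii).

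Set $\lambda=0$ outside $\mathcal G$, and let $\Pi$ be Poisson with random mean $\lambda$. Averaging (13) shows that $z$ is a scattered $k$-set with probability at most
$$\Pr(\Pi=k)+\big(\Phi(L/4)^{-k_0}-1\big)+A_2\big(e^{-L^2/4}+e^{-L^2/2}+\bar\Phi(L)\big)+o(1).$$
Choose $L$ so that the two middle terms sum to at most $\zeta$. With Steps 1 and 2, this proves (5). □

## 7 Proof of Corollary 2

(i) At most $\Lambda/\sqrt\alpha$ labels have $p_j>\sqrt\alpha$. Their total $\mu$-mass is at most $\Lambda\sqrt\alpha=o(1)$. Deleting them does not decrease $P(\{j\})$ for any other label. The remaining law has $\delta\to0$, so Theorem 4 bounds the remaining overlap by $1/e+o(1)$.

Independent labels with margins $\mu_j=\mu(\{j\})$ have overlap $\sum_j\mu_j\prod_{i\ne j}(1-\mu_i)$, which tends to $1/e$.

(ii) The overlap is at most the left side of (5), and
$$\Pr(\Pi=k)\le\max_{\lambda\ge0}\frac{e^{-\lambda}\lambda^k}{k!}=\frac{k^ke^{-k}}{k!}.$$
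For uniform $\mu$, independent labels with margins $k/q$ have overlap $\binom qk(k/q)^k(1-k/q)^{q-k}$, which tends to this value.

Finally, let $P$ be the law of $\hat z$. It is a normal label law by Proposition 1(ii), and
$$\Pr(\hat z=z)=\sum_I\Pr(\hat z=I,\,z=I)\le O(P,\mu).\qquad\square$$
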